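\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bb}{\beta}
\newcommand{\scal}[2]{\left\langle #1,\,#2\right\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{\sffamily Convergence from the Implicit Bias:\\
A Short Proof for Time-Warped Mirror Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training an overparameterized linear model by gradient flow often moves the
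predictor along a mirror flow, run at a state-dependent speed. Vega, Molinari,
Rosasco and Villa studied such flows for a convex loss and a mirror function
with one singular point. They proved that the loss is minimized at rate
$\mathcal O(1/t)$ and that the trajectory converges to the unique minimizer of
a bias functional. In this note we give a shorter proof of their theorem, with
the same assumptions and constants. Existing arguments first prove that the
trajectory converges and then identify its limit. We start instead from the bias
functional, which is nonnegative and strictly convex on the solution set and
vanishes at every cluster point. Convergence and the characterization of the
limit follow together.
\end{abstract}

\section{Introduction}

A linear predictor $\bb\in\RR^p$ is often fitted to data indirectly. Given a
convex loss $\cL$, one writes $\bb=q(\theta)$ and runs gradient flow on
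$\cL\circ q$. This objective is usually nonconvex, and $\cL$ may have many
minimizers. There are therefore two things to understand about the curve
$\bb(t)=q(\theta(t))$:
\begin{itemize}
\item whether it has a limit in $\cS:=\argmin\cL$;
\item which functional $\cR$ distinguishes that limit from the other points of
$\cS$.
\end{itemize}
For several maps $q$, the curve obeys a closed equation, the generalized mirror
flow
\begin{equation}\tag{GMF}\label{eq:gmf}
\nabla^2F(\bb(t))\,\dot\bb(t)=-G(\bb(t))\,\nabla\cL(\bb(t)),
\qquad \bb(0)=\bb_0,
\end{equation}
with a convex mirror function $F$ and a positive scalar factor $G$.

\begin{example}[Linear network with two layers]\label{ex:net}
Take $q(W,w)=Ww$ and initialize with $W^\top W=ww^\top$. Away from the origin,
$\bb$ solves \eqref{eq:gmf} with $F(\bb)=\frac23\|\bb\|^{3/2}$ and
$G(\bb)=\|\bb\|^{1/2}$; see \cite{azulay} and \cite[Theorem~3.1]{vmrv}. At the
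origin $G$ vanishes and $F$ has no Hessian.
\end{example}

The main theorem of Vega, Molinari, Rosasco and Villa
\cite[Theorem~2.6]{vmrv} settles both points for flows with one such
singularity. Its proof treats them in the order listed. It establishes
convergence by comparing two subsequential limits, and then uses convergence to
derive $\cR$. We observe that the second point can be settled directly, and that
it contains the first. Specifically:
\begin{itemize}
\item Without knowing that the trajectory converges, we show that each of its
cluster points minimizes $\cR$ on $\cS$. Uniqueness of this minimizer is part of
the statement to be proved, and it is visible from the formula for $\cR$. No
separate convergence argument is then needed.
\item We obtain in this way a proof of about one page for the whole theorem,
global existence included. Beyond calculus and elementary convexity, it uses
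only the basic existence theorem for ordinary differential equations.
\end{itemize}
The saving lies in the analysis of the limit. The two differentiations at the
start of the proof, and the deduction of the rate from them, are classical, and
we keep them.

Section~\ref{sec:main} states the results and Section~\ref{sec:concl}
concludes. Appendix~\ref{app:prelim} recalls the standard facts we use, and
Appendix~\ref{app:proofs} contains the proofs.

\subsection{Related work}

\noindent\textbf{Mirror flows from reparameterizations.}
The correspondence between reparameterized gradient flow and mirror flow is
developed by Amid and Warmuth \cite{amid}, Li et al.\ \cite{li} and Chou et al.\
\cite{chou}. A state-dependent time factor appears in Azulay et al.\
\cite{azulay} and Kainth et al.\ \cite{kainth}. The assumptions and the two
theorems below are those of \cite{vmrv}, as is the idea of using the decrease of
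the loss to keep the trajectory away from the singularity.

\noindent\textbf{Convergence of Hessian gradient flows.}
Alvarez, Bolte and Brahic \cite{abb} treat $G\equiv1$ with no interior
singularity. The derivatives of the loss and of the Bregman divergence $D_F$
along the flow, and the resulting rate, are in \cite[Sections~4.1--4.2]{abb}.
The usual route from there to convergence, in the tradition of Fej\'er and Opial
\cite{opial}, has two stages. One shows that $D_F(x,\bb(t))\to0$ for a cluster
point $x$, and then that this forces $\bb(t)\to x$. The second stage is supplied
by the properties of Bregman functions in the setting of
\cite[Section~4.3]{abb}, and by a second subsequence in
\cite[Appendix~C.2]{vmrv}. Identifying the limit is a third stage. Our proof
keeps the first stage and replaces the other two by the strict convexity of
$\cR$.

\noindent\textbf{Asymptotic centers.}
The minimizer of the asymptotic distance to a bounded sequence is its asymptotic
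center, a notion due to Edelstein \cite{edelstein}. Proving convergence by
identifying every cluster point with this center is a known device in Hilbert
space; see Arakcheev and Bauschke \cite[Section~3]{ab}. We borrow it. It applies
here because the bias functional of \cite{vmrv} is exactly the asymptotic
Bregman divergence to the trajectory.

\section{Global existence and asymptotic analysis}\label{sec:main}

Fix $b\in\RR^p$, and write $\Omega:=\RR^p\setminus\{b\}$ and $\cL^*:=\inf\cL$.
A solution of \eqref{eq:gmf} is a $C^1$ curve in $\Omega$ satisfying the
equation. The Bregman divergence of $F$ is
\[
D_F(z,x):=F(z)-F(x)-\scal{\nabla F(x)}{z-x},
\qquad z\in\RR^p,\ x\in\Omega .
\]

\subsection{Well-posedness}

We work under the hypotheses of \cite[Assumption~2.2]{vmrv}.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=A\arabic*]
\item\label{A1} The loss $\cL\colon\RR^p\to\RR$ is convex with locally Lipschitz
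gradient, and $\cS\neq\emptyset$.
\item\label{A2} $\cL(\bb_0)<\cL(b)$.
\item\label{A3} The mirror function $F\colon\RR^p\to\RR$ is strictly convex. On
$\Omega$ it is twice differentiable, and its Hessian has a locally Lipschitz
inverse. The factor $G\colon\Omega\to\RR_+$ is locally Lipschitz, and for each
$R>0$ it is at least some $C(R)>0$ outside the ball of center $b$ and radius $R$.
\item\label{A4} $D_F(\bar z,\cdot)$ is coercive for some $\bar z\in\cS$.
\end{enumerate}
\end{assumption}

By \ref{A2}, $\bb_0\in\Omega$ and $\cS\subset\Omega$. Since $b$ does not
minimize the convex function $\cL$, we have $\nabla\cL(b)\neq0$, and we may set
\[
r:=\frac{\cL(b)-\cL(\bb_0)}{2\|\nabla\cL(b)\|}>0 .
\]

\begin{theorem}[{\cite[Theorem~2.5]{vmrv}}]\label{thm:exist}
If Assumption~\ref{ass} holds, then \eqref{eq:gmf} has exactly one solution on
$[0,+\infty)$. Along it, $\cL$ and all the functions $D_F(z,\cdot)$ with
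$z\in\cS$ are non-increasing.
\end{theorem}

See Appendix~\ref{app:exist} for the proof.

\subsection{Minimization properties and implicit bias}

We now come to the main theorem.

\begin{theorem}[{\cite[Theorem~2.6]{vmrv}}]\label{thm:main}
Let Assumption~\ref{ass} hold and let $\bb$ solve \eqref{eq:gmf}. The gap
$\cL(\bb(t))-\cL^*$ is non-increasing, tends to zero, belongs to
$L^1([0,+\infty))$, and satisfies
\begin{equation}\label{eq:rate}
\cL(\bb(t))-\cL^*\le\frac{D_F(z,\bb_0)}{C(r)\,t}
\qquad(z\in\cS,\ t>0).
\end{equation}
As $t\to+\infty$, $\bb(t)$ converges to a point $\bb_\infty$, which is the
unique minimizer on $\cS$ of
\begin{equation}\label{eq:bias}
\cR(z):=D_F(z,\bb_0)
+\int_0^{+\infty}G(\bb(t))\scal{\nabla\cL(\bb(t))}{z-\bb(t)}\,dt .
\end{equation}
This integral converges absolutely for $z\in\cS$. The characterization of
$\bb_\infty$ also holds with $z$ in place of $z-\bb(t)$, the integral then being
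understood as improper.
\end{theorem}

See Appendix~\ref{app:main} for the proof. When the solution set is affine, the
integral does not affect the minimizer. This covers the losses $\ell\circ X$ of
\cite[Corollary~2.7]{vmrv}, for which $V=\ker X$ below.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, suppose that $\cS$ is a translate of a
linear subspace $V$, and let $P$ be the orthogonal projection onto $V$. Then
$P\nabla F(\bb(t))$ is constant and
$\{\bb_\infty\}=\argmin_{z\in\cS}D_F(z,\bb_0)$.
\end{corollary}

\begin{proof}
For each $x$, the affine function $z\mapsto\scal{\nabla\cL(x)}{z-x}$ is
nonpositive on the affine space $\cS$ by convexity, so it is constant there.
Hence the integral in \eqref{eq:bias} is constant on $\cS$, and $P\nabla\cL=0$.
Applying $P$ to \eqref{eq:gmf} gives $\frac{d}{dt}P\nabla F(\bb(t))=0$.
\end{proof}

\begin{remark}
The proof gives $\|\bb(t)-b\|\ge2r$, so $C(r)$ in \eqref{eq:rate} can be
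replaced by $\inf\{G(x):\|x-b\|\ge2r\}$. In Example~\ref{ex:net} this is
$\sqrt{2r}$, in place of the constant $\sqrt r$ of
\cite[Corollary~3.3]{vmrv}.
\end{remark}

\section{Conclusion}\label{sec:concl}

The functional that describes the implicit bias of \eqref{eq:gmf} also proves
that the flow converges. Every cluster point minimizes it, and by strict
convexity it has at most one minimizer. This step uses the continuity of $D_F$
only in the form $D_F(x,x_k)\to0$ as $x_k\to x$. The converse implication, on
which the usual argument rests, is not needed.

\appendix

\section{Preliminaries}\label{app:prelim}

We use the following form of the Cauchy--Lipschitz theorem
\cite[Chapter~2]{teschl}. If $v$ is a locally Lipschitz vector field on an open
set $\Omega\subset\RR^p$, the problem $\dot\bb=v(\bb)$,
$\bb(0)=\bb_0\in\Omega$, has a unique maximal solution
$\bb\colon[0,T)\to\Omega$. If this solution stays in a compact subset of
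$\Omega$, then $T=+\infty$.

Under \ref{A3}, the definition of $D_F$ shows that $D_F\ge0$, that
$D_F(\cdot,x)$ is strictly convex, and that $D_F(z,\cdot)$ is differentiable at
each $x\in\Omega$, with gradient $\nabla^2F(x)(x-z)$.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:exist}}\label{app:exist}

The field $-G\,[\nabla^2F]^{-1}\nabla\cL$ is locally Lipschitz on $\Omega$, so
\eqref{eq:gmf} has a unique maximal solution $\bb\colon[0,T)\to\Omega$. Since
$F$ is convex, its invertible Hessian is positive definite, and
\[
\frac{d}{dt}\cL(\bb)
=-G(\bb)\scal{\nabla\cL(\bb)}{[\nabla^2F(\bb)]^{-1}\nabla\cL(\bb)}\le0 .
\]
Together with the gradient inequality for $\cL$ at $b$, this gives
\[
2r\|\nabla\cL(b)\|=\cL(b)-\cL(\bb_0)\le\cL(b)-\cL(\bb(t))
\le\|\nabla\cL(b)\|\,\|\bb(t)-b\| .
\]
Thus $\|\bb(t)-b\|\ge2r$, and so $G(\bb(t))\ge C(r)$. For $z\in\cS$, the
gradient inequality at $\bb(t)$ now yields
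\begin{equation}\label{eq:e}
e_z(t):=G(\bb(t))\scal{\nabla\cL(\bb(t))}{\bb(t)-z}
\ge C(r)\bigl(\cL(\bb(t))-\cL^*\bigr)\ge0 .
\end{equation}
By \eqref{eq:gmf},
$\frac{d}{dt}D_F(z,\bb)=\langle\nabla^2F(\bb)\dot\bb,\,\bb-z\rangle=-e_z$. Hence
\begin{equation}\label{eq:id}
D_F(z,\bb(t))=D_F(z,\bb_0)-\int_0^te_z(s)\,ds ,
\end{equation}
which is non-increasing in $t$. Taking $z=\bar z$ and using \ref{A4}, we see
that $\bb$ is bounded. It therefore stays in a compact subset of $\Omega$, and
$T=+\infty$.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $z\in\cS$. The monotonicity of the loss, \eqref{eq:e}, and \eqref{eq:id}
with $D_F\ge0$ give, in turn,
\[
C(r)\,t\,\bigl(\cL(\bb(t))-\cL^*\bigr)
\le C(r)\int_0^t\bigl(\cL(\bb(s))-\cL^*\bigr)ds
\le\int_0^te_z(s)\,ds\le D_F(z,\bb_0).
\]
This proves the claims about the gap and the absolute convergence in
\eqref{eq:bias}. Letting $t\to+\infty$ in \eqref{eq:id}, we find
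\[
\cR(z)=\lim_{t\to+\infty}D_F(z,\bb(t))\ge0\qquad(z\in\cS).
\]

By \eqref{eq:bias}, $\cR$ is a strictly convex function plus an affine one, so
it has at most one minimizer on the convex set $\cS$. Every cluster point
$x=\lim_k\bb(t_k)$, with $t_k\to+\infty$, is such a minimizer. Indeed,
$x\in\cS\subset\Omega$ by \eqref{eq:rate}, and
\[
\cR(x)=\lim_{k}D_F(x,\bb(t_k))=D_F(x,x)=0 .
\]
The bounded curve $\bb$ thus has exactly one cluster point. It converges to that
point, which is the unique minimizer of $\cR$ on $\cS$.

For the last sentence of the theorem, \eqref{eq:gmf} gives
$\int_0^tG(\bb)\nabla\cL(\bb)\,ds=\nabla F(\bb_0)-\nabla F(\bb(t))$, which has a
limit because $\bb_\infty\in\Omega$. So the integral with $z$ in place of
$z-\bb(t)$ converges as well, and the replacement changes $\cR$ by a constant
independent of $z$.\qed

\end{document}
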